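\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\bf The Cost of Positive Semi-Definiteness in Operator-Regularized Covariance Function Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In functional data analysis, a covariance function is fitted to off-diagonal products, yet variances and correlations are read from its diagonal. The operator-regularized estimators of Wong and Zhang impose positive semi-definiteness within a penalized least squares criterion and retain a nearly optimal $L^2$ rate. This paper shows that on the diagonal the constraint costs a power of the sample size $n$. We consider centered Gaussian curves in a Sobolev space of order $r\ge2$, each observed with Gaussian noise at a fixed number of uniform random times. All rates are up to logarithmic factors. Under the constraint, no convex spectral penalty, however tuned, has a worst-case uniform error below $n^{-(2r-1)/(4r+1)}$, or a worst-case mean absolute error for the variances at the observed times below $n^{-2r/(4r+3)}$. Trace-norm regularization attains each of these rates under suitable tuning. Without the constraint, Hilbert-Schmidt-norm regularization attains the faster rates $n^{-(2r-1)/(4r)}$ and $n^{-r/(2r+1)}$. Moreover, at every fixed covariance function of finite rank, the constrained estimators with these two penalties and $L^2$-rate-optimal tuning overestimate the total variance by polynomially more than their $L^2$ error.
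\end{abstract}

\section{Introduction}

Functional data analysis (FDA) treats each subject as a random curve. Let $X_1,\dots,X_n$ be independent copies of a centered process $X$ on $[0,1]$ with covariance function $C_0$. In a sparse design one only sees
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,m,
\]
where $m$ is fixed and the $\varepsilon_{ij}$ are measurement errors. The squares $Y_{ij}^2$ are contaminated by the error variance, so $C_0$ is estimated from the products $Y_{ij}Y_{ij'}$ with $j\ne j'$. Nevertheless, the variance function $V_0(t)=C_0(t,t)$ is needed for correlations, for fractions of variation explained, and for the error variance itself (Yao, M\"uller and Wang, 2005).

Cai and Yuan (2010) estimated $C_0$ by penalized least squares in a tensor product reproducing kernel Hilbert space (RKHS). Their estimator need not be positive semi-definite. Wong and Zhang (2017) restricted the minimization to the positive semi-definite cone and allowed general spectral penalties, including the trace norm. They obtained a nearly one-dimensional rate for periodic functions, in an empirical $L^2$ norm over off-diagonal pairs. The constraint lowered the integrated squared error in their simulations, and it supplied a valid correlation function in their data analysis.

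Later work supports the view that positivity is statistically free. Wang, Wong and Zhang (2022) extended the $L^2$ theory to dense and multidimensional data. Gupta and Sriperumbudur (2026) showed that projecting their regularized estimators onto the cone preserves the $L^2$ rate. Other sharp results for covariance estimation, such as those of Koltchinskii, Lounici and Tsybakov (2015) and Yan and Yao (2026), also concern the $L^2$ norm, which gives no weight to the diagonal. Uniform rates are available for linear smoothers (Li and Hsing, 2010; Zhang and Wang, 2016; Berger and Holzmann, 2024), but to our knowledge not for the constrained estimators.

In this paper we ask whether the constraint is also free on the diagonal. It is not. For Gaussian curves with $r\ge2$ square-integrable derivatives, Gaussian errors and a uniform random design, we obtain the following worst-case rates, up to powers of $\log n$.
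\begin{center}
\begin{tabular}{lcc}
\hline
Loss & No constraint & Constraint, best convex penalty\\
\hline
Uniform error & $n^{-(2r-1)/(4r)}$ & $n^{-(2r-1)/(4r+1)}$\\
Mean absolute error of the $V_0(T_{ij})$ & $n^{-r/(2r+1)}$ & $n^{-2r/(4r+3)}$\\
\hline
\end{tabular}
\end{center}
The middle column is attained by the estimator of Cai and Yuan (2010). The last column is a lower bound for all convex spectral penalties at once, even if an oracle picks the penalty after seeing the data, and the trace norm attains it. For $r=2$ the exponents drop from $3/8$ to $1/3$ and from $2/5$ to $4/11$. For Schatten penalties tuned for the $L^2$ rate, we also show that a polynomial loss occurs at every fixed finite-rank covariance, and that it passes to the correlation function when $V_0>0$.

The mechanism is as follows. On a space of $k$ smooth functions, the noise resembles a symmetric random matrix with eigenvalues of size $(k/n)^{1/2}$. Without the constraint, its positive and negative parts nearly cancel on the diagonal. With the constraint, only the positive part is fitted, and it adds about $k^{3/2}n^{-1/2}$ to the variance function. That positivity constraints cause bias is known for finite matrices, for example in quantum tomography (Schwemmer et al., 2015). Our contribution is to show that no convex spectral penalty can avoid the resulting loss in rate, and to find the exact exponents.

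Section~\ref{sec:method} defines the estimators and gives their optimality conditions. Section~\ref{sec:asym} states the results. All proofs are in the supplemental material at the end.

\section{Methodology}\label{sec:method}

\subsection{Two spectral decompositions}

Let $\HH$ be the Sobolev-Hilbert space of integer order $r\ge2$ on $[0,1]$, with any equivalent Hilbert norm, and let $K$ be its reproducing kernel. We write $\norm{\cdot}_\HH$ for the norms of both $\HH$ and $\HH\otimes\HH$. Let $\mathcal S$ and $\mathcal S^+$ be the symmetric and the positive semi-definite elements of $\HH\otimes\HH$. Each $C\in\mathcal S$ defines an operator on $\HH$ by $(\mathcal C_Cf)(s)=\ip{C(s,\cdot),f}_\HH$. Its eigenvalues, in decreasing order of magnitude, are $\tau_1(C),\tau_2(C),\dots$.

We also identify a kernel with its integral operator on $L^2$. Let $(\nu_a,\phi_a)_{a\ge1}$ be the eigenpairs of $K$ in decreasing order, and let $P_J$ project onto the span of $\{\phi_a:a\le J\}$. Coefficients in this orthonormal basis are written $f_a$ and $C_{ab}$. The matrix of $\mathcal C_C$ in the orthonormal basis $\{\nu_a^{1/2}\phi_a\}$ of $\HH$ is then $K^{-1/2}CK^{-1/2}$. The symbols $\ip{\cdot,\cdot}$ and $\norm{\cdot}_q$ refer to Lebesgue measure, while $\norm{\cdot}_\op$ and $\norm{\cdot}_*$ are the operator and trace norms on $L^2$.

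\subsection{Constrained and unconstrained estimators}

Put $Z_{ijj'}=Y_{ij}Y_{ij'}$ and
\[
\ip{F,F'}_n=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne j'}F(T_{ij},T_{ij'})F'(T_{ij},T_{ij'}).
\]
We use the same notation for the array $Z$, and set $\ell(C)=\norm{Z-C}_n^2$. The estimators of Wong and Zhang (2017) are
\begin{equation}\label{eq:est}
\hat C\in\argmin_{C\in\mathcal S^+}\{\ell(C)+\lambda\Psi(C)\},\qquad \Psi(C)=\sum_{l\ge1}\psi(|\tau_l(C)|),
\end{equation}
where $\lambda>0$ and $\psi:[0,\infty)\to[0,\infty)$ is non-decreasing with $\psi(0)=0$. Let $\mathcal E^+$ be the set of all solutions of (\ref{eq:est}), over all $\lambda$ and all \emph{convex} $\psi$.

For $\psi(\tau)=\tau^p$ we write $\Psi_p$ for the penalty and $\hat C_{p,\lambda}$ for any solution. The trace norm is $p=1$ and the squared Hilbert-Schmidt norm is $p=2$. The estimator of Cai and Yuan (2010) is
\[
\tilde C_\lambda=\argmin_{C\in\mathcal S}\{\ell(C)+\lambda\Psi_2(C)\},
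\]
which differs from $\hat C_{2,\lambda}$ only in the constraint. The diagonals of $\hat C$ and $\tilde C$ are denoted by $\hat V$ and $\tilde V$. We also use the empirical norm $\norm{v}_{n,1}=(nm)^{-1}\sum_{i,j}|v(T_{ij})|$.

\subsection{Optimality conditions}

For $\hat C\in\mathcal E^+$, define the finite-rank self-adjoint residual operator $\mathcal D$ on $\HH$ by $\ip{f,\mathcal Df}_\HH=\ip{Z-\hat C,f\otimes f}_n$. The next result is an operator version of familiar facts about convex spectral functions (Lewis, 1996).

\begin{proposition}\label{prop:kkt}
The operators $\mathcal C_{\hat C}$ and $\mathcal D$ have a common orthonormal eigenbasis $\{e_l\}$ in $\HH$. Their eigenvalues $\tau_l$ and $d_l$ satisfy:
(i) $d_l\ge0$ if $\tau_l>0$;
(ii) $d_l\ge d_{l'}$ if $\tau_l>\tau_{l'}$;
(iii) for $\Psi=\Psi_p$, $d_l\le p\lambda\tau_l^{p-1}/2$ (with $0^0=1$), and equality holds if $\tau_l>0$.
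\end{proposition}

Parts (i) and (ii) involve neither $\psi$ nor $\lambda$, which allows us to treat all convex penalties together. For the trace norm, part (iii) will show that $\hat C$ is the positive part of a noisy version of $C_0-\lambda K^{-1}/2$. This is the type of eigenproblem that Rice and Silverman (1991) used to smooth principal components.

\section{Asymptotic properties}\label{sec:asym}

\subsection{Assumptions}

\begin{assumption}\label{a1}
$X$ is centered Gaussian with $C_0\in\mathcal P=\{C\in\mathcal S^+:\Psi_1(C)\le1\}$.
\end{assumption}
\begin{assumption}
The number $m\ge2$ is fixed, and the $T_{ij}$ are independent and uniform on $[0,1]$.
\end{assumption}
\begin{assumption}\label{a3}
The $\varepsilon_{ij}$ are independent $N(0,\sigma^2)$ with $\sigma>0$ fixed. Curves, times and errors are mutually independent.
\end{assumption}

Since $\Psi_1(C_0)=\E\norm X_\HH^2$, the class $\mathcal P$ expresses the usual smoothness condition on sample paths.

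Throughout, $n$ is large and $L$ denotes a power of $\log n$ that may change between occurrences. Its exponent, like the constants in $\lesssim$ and $\asymp$, does not depend on $n$, and in statements about $\mathcal E^+$ it does not depend on $\psi$ or $\lambda$. ``With high probability'' means with probability tending to one.

\subsection{Rates of convergence}

We begin with the unconstrained estimator.

\begin{theorem}\label{thm:free}
Under Assumptions~\ref{a1}--\ref{a3}, the following hold with high probability, uniformly over $C_0\in\mathcal P$.
\begin{enumerate}
\item[(i)] If $\lambda=n^{-1}$, then $\norm{\tilde C_\lambda-C_0}_\infty\le Ln^{-(2r-1)/(4r)}$.
\item[(ii)] If $\lambda=n^{-2r/(2r+1)}$, then $\norm{\tilde V_\lambda-V_0}_1+\norm{\tilde V_\lambda-V_0}_{n,1}\le Ln^{-r/(2r+1)}$.
\end{enumerate}
\end{theorem}

These are the familiar rates for a univariate regression function in $\HH$. Our main result is that the constrained estimators reach neither of them.

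\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] There is a non-random sequence of rank-one $C_0\in\mathcal P$ along which, with high probability,
\[
\inf_{\hat C\in\mathcal E^+}\norm{\hat V-V_0}_\infty\ge L^{-1}n^{-(2r-1)/(4r+1)}.
\]
\item[(ii)] There is a non-random sequence of $C_0\in\mathcal P$ along which, with high probability,
\[
\inf_{\hat C\in\mathcal E^+}\norm{\hat V-V_0}_{n,1}\ge L^{-1}n^{-2r/(4r+3)}.
\]
\end{enumerate}
\end{theorem}

The infimum is taken after the data are observed, so the theorem covers cross-validation and every other way of selecting $\psi$ and $\lambda$. It rests on the following property: when the signal is below the noise level, a constrained estimator cannot raise the variance in one place without raising it elsewhere.

\begin{proposition}\label{prop:flat}
Under Assumptions~\ref{a1}--\ref{a3}, let $C_0$ depend on $n$, vanish outside $[0,1/2]^2$, and satisfy $\norm{C_0}_2\to0$ and $\norm{P_JC_0P_J}_\op\lesssim(J/n)^{1/2}$ for all $J$. With high probability, every $\hat C\in\mathcal E^+$ with $\norm{\hat V}_{n,1}\le n^{-1/3}\log n$ satisfies
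\[
\norm{\hat V}_\infty\le L\big(\norm{\hat V1_{[1/2,1]}}_{n,1}+n^{-1/2}\big).
\]
\end{proposition}

Both exponents in Theorem~\ref{thm:lower} are exact.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a3}, let $\hat C=\hat C_{1,\lambda}$ and let $c$ be a sufficiently large constant. The following hold with high probability, uniformly over $C_0\in\mathcal P$.
\begin{enumerate}
\item[(i)] If $\lambda=(\log n)^cn^{-4r/(4r+1)}$, then $\norm{\hat C-C_0}_\infty\le Ln^{-(2r-1)/(4r+1)}$.
\item[(ii)] If $\lambda=(\log n)^cn^{-(4r+1)/(4r+3)}$, then $\norm{\hat V-V_0}_1+\norm{\hat V-V_0}_{n,1}\le Ln^{-2r/(4r+3)}$.
\end{enumerate}
\end{theorem}

\subsection{Variance inflation at a fixed covariance function}

The covariances in Theorem~\ref{thm:lower} shrink with $n$. The next result concerns a fixed covariance and the tuning that is rate-optimal in $L^2$. Write $\varrho_C(s,t)=C(s,t)/\{C(s,s)C(t,t)\}^{1/2}$.

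\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{a1}--\ref{a3}, let $C_0$ be fixed and of finite rank. Let $\hat C=\hat C_{p,\lambda}$ with $1\le p\le2$ and $\lambda=(\log n)^cn^{-2r/(2r+1)}$, $c\ge0$. Put
\[
\kappa=\frac{(2r+1)p-2}{(2r+1)\{(4r+1)p-2\}},\qquad \beta=\frac{1-3\kappa}2 .
\]
Then $\beta<r/(2r+1)$ and, with high probability,
\[
\norm{\hat C-C_0}_2\le Ln^{-r/(2r+1)},\qquad \int_0^1(\hat V-V_0)\ge L^{-1}n^{-\beta}.
\]
If also $V_0>0$ on $[0,1]$, then with high probability $\norm{\varrho_{\hat C}-\varrho_{C_0}}_1\ge L^{-1}n^{-\beta}$, whereas the estimator $\tilde C$ of Theorem~\ref{thm:free}(ii) satisfies $\norm{\varrho_{\tilde C}-\varrho_{C_0}}_1\le Ln^{-r/(2r+1)}$.
\end{theorem}

For $r=2$, the exponent $\beta$ is $13/35$ for the trace norm and $7/20$ for the Hilbert-Schmidt norm, against $2/5$. The constraint therefore makes the correlation estimate valid but slows its convergence. The estimator $(nm)^{-1}\sum Y_{ij}^2-\int\hat V$ of $\sigma^2$ is likewise too small by at least $L^{-1}n^{-\beta}$.

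These results do not conflict with the gains in integrated squared error reported by Wong and Zhang (2017), and they do not cover non-convex penalties or growing $m$. They also do not say that every positive semi-definite estimator is slow. An element of $\mathcal S^+$ whose uniform distance to $\tilde C_\lambda$ is within $1/n$ of the minimum inherits Theorem~\ref{thm:free}(i) by the triangle inequality. The loss comes from imposing positivity within the criterion (\ref{eq:est}).

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplemental material}

\section{Preliminary results}

Below, $L'$ is a power of $\log n$ chosen large relative to those already introduced. A \emph{dyadic block} $(J_1,J_2)$ consists of the indices $J_1/2<a\le J_1$, $J_2/2<b\le J_2$, where $J_1$ and $J_2$ are powers of two.

It is standard that $\nu_a\asymp a^{-2r}$. On the range of $P_J$ we thus have $\norm f_\HH\lesssim J^r\norm f_2$, and the Gagliardo-Nirenberg inequalities give $\norm{f'}_2\lesssim J\norm f_2$ and $\norm f_\infty^2\lesssim J\norm f_2^2$. The last bound means $\sum_{a\le J}\phi_a^2\lesssim J$. Summing over dyadic ranges gives, for $f\in\HH$ and $1\le M\le n$,
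\begin{equation}\label{eq:basis}
\sum_{a>J}\nu_a\phi_a^2\lesssim J^{1-2r},\qquad
\norm{f'}_2^2\lesssim\sum_aa^{5/2}f_a^2,\qquad
\sum_{a,b}\frac{\phi_a(s)^2\phi_b(t)^2}{1+(ab/M)^{2r}}\le LM .
\end{equation}
For $g\in\HH\otimes\HH$ let $[g]=\sum_{a,b}(ab)^{2/3}|g_{ab}|$. The Cauchy-Schwarz and H\"older inequalities give
\begin{equation}\label{eq:interp}
\norm g_\infty\lesssim[g]\lesssim\Big\{\sum(ab)^{5/2}g_{ab}^2\Big\}^{1/2}\lesssim\norm g_2^{3/8}\norm g_\HH^{5/8}.
\end{equation}
Such a $g$ is Lipschitz with constant $\lesssim\norm g_\HH$, because $\HH$ embeds in $C^1$. Also $\int|g(t,t)|\,dt\le\norm g_*$.

With high probability, every interval of length $1/n$ contains at most $L$ of the $T_{ij}$, and every interval of length $L/n$ contains at least one. Hence, for $I=[0,1]$ or $[1/2,1]$,
\begin{equation}\label{eq:design}
\norm v_{n,1}\le L\{\norm v_1+n^{-1}\mathrm{Lip}(v)\},\qquad
\int_If^2\le L\{\norm{f^21_I}_{n,1}+n^{-2}\norm{f'}_2^2\}.
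\end{equation}

Define the linear functionals $N(F)=\ip{Z-C_0,F}_n$ and $R_g(F)=\ip{g,F}_n-\ip{g,F}$. A functional $U$ is identified with the matrix $U(\phi_a\otimes\phi_b)$. For any $C=C_0+\Delta$,
\begin{equation}\label{eq:resid}
\ip{Z-C,F}_n=W(F)-\ip{\Delta,F},\qquad W=N-R_\Delta .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $\mathcal F$ be a non-random set of at most $n^3$ elements of $\HH\otimes\HH$, and let $w_J=(J/n)^{1/2}+(J/n)^{9/8}$. With high probability, uniformly over $\mathcal P$, we have $\max|Z_{ijj'}|\le L$, and every $U\in\{N\}\cup\{R_g:[g]\le1\}$ satisfies:
\begin{enumerate}
\item[(a)] $\norm{P_JUP_J}_\op\le Lw_J$ for all $J$;
\item[(b)] $|U(F)|\le L(n^{-1/2}\norm F_2+n^{-1}\norm F_\infty)$ for $F\in\mathcal F$;
\item[(c)] for $f\in\HH$ and $1\le k\le n$,
\[
|U(f\otimes f)|\le L(k/n)^{1/2}\sum_a(1+a/k)^{5/2}f_a^2\le L(k/n)^{1/2}(\norm f_2^2+k^{-2r}\norm f_\HH^2);
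\]
\item[(d)] $|U(F)|\le L(M/n)^{1/2}(\norm F_2+M^{-r}\norm F_\HH)$ for $F\in\HH\otimes\HH$ and $1\le M\le n$.
\end{enumerate}
Parts (c) and (d) are deterministic consequences of (a).
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). If independent centered $J\times J$ matrices $M_i$ have norm at most $b$, and $\sum\E M_iM_i^\top$ and $\sum\E M_i^\top M_i$ have norm at most $v$, then $\norm{\sum M_i}_\op\lesssim(vx)^{1/2}+bx$ with probability at least $1-2Je^{-x}$.

Given the times, the $Z_{ijj'}$ are uniformly sub-exponential. Truncating $Z-C_0$ at a large multiple of $\log n$ changes no value with high probability, and changes the conditional means by at most $n^{-2}$, which is negligible in (a) and (b). It then suffices to fix $j\ne j'$ and study centered averages of $\eta_iF(T_{ij},T_{ij'})$ with $|\eta_i|\le b_0$. Here $b_0\lesssim\log n$ for $N$, and $b_0\lesssim(ab)^{1/2}$ for $R_{\phi_a\otimes\phi_b}$.

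With $\Phi=(\phi_1,\dots,\phi_J)^\top$, the matrices $\eta_i\Phi(T_{ij})\Phi(T_{ij'})^\top$ have norm $\lesssim b_0J$ and second moments of norm $\lesssim b_0^2J$. Their centered average is therefore $\lesssim b_0\{(Jx/n)^{1/2}+Jx/n\}$. Take $x$ to be a large multiple of $\log(nabJ)$, so that $x\lesssim(ab)^{1/6}(1+J/n)^{1/8}\log n$. A union bound over $a,b,J$, followed by $R_g=\sum g_{ab}R_{\phi_a\otimes\phi_b}$, proves (a). The scalar Bernstein inequality proves (b) in the same way.

For (c), split the indices at $k,2k,4k,\dots$. The part of $U$ joining ranges $i'\le i$ has norm at most $L2^{9i/8}(k/n)^{1/2}$. This is summable after division by $2^{5(i+i')/4}$.

For (d), a dyadic block with $J_1\le J_2$ has squared Frobenius norm at most $LJ_1w_{J_2}^2\le Lw_{J_1J_2}^2$. Dividing by $1+(J_1J_2/M)^{2r}$ and summing gives at most $LM/n$. Now apply the Cauchy-Schwarz inequality.
\end{proof}

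We work on the event of Lemma~\ref{lem:noise} from now on. The next lemma shows that the positive part of the noise is large.

\begin{lemma}\label{lem:pos}
Let $L'\le k\le n$. Let $E\subset\HH$ be a non-random space with an $L^2$-orthonormal basis $u_1,\dots,u_k$, such that $\sum u_a^2\lesssim k$ and $\norm f_\HH\lesssim k^r\norm f_2$ on $E$. Outside an event of probability $O(1/k)$, there is an $L^2$-orthogonal projection $Q$ with range in $E$ and $N(Q)\ge L^{-1}k^{3/2}n^{-1/2}$.
\end{lemma}

\begin{proof}
The matrix $A=\{N(u_a\otimes u_b)\}$ is an average of $n$ independent copies of a centered symmetric matrix $M$ with $\E\norm M_F^4\lesssim k^4$, where $\norm\cdot_F$ is the Frobenius norm. For symmetric $G$ we have $\E\{\tr(MG)\}^2\asymp\norm G_F^2$. The lower bound holds because, given the curve and the times, the products $\varepsilon_{ij}\varepsilon_{ij'}$, $j<j'$, are orthogonal to each other and to all other terms of $Z-C_0$.

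It follows that
\[
\E\norm A_F^2\asymp k^2/n,\qquad \mathrm{var}\norm A_F^2\lesssim k^4/n^3+k^2/n^2,\qquad \E(\tr A)^2\lesssim k/n .
\]
By Chebyshev's inequality, $\norm A_F^2\gtrsim k^2/n$ and $|\tr A|\le kn^{-1/2}$ outside an event of probability $O(1/k)$. Lemma~\ref{lem:noise}(c) gives $\norm A_\op\le L(k/n)^{1/2}$. If $Q$ projects onto the positive eigenspace of $A$, then $2N(Q)=\norm A_*+\tr A\ge\norm A_F^2/\norm A_\op-kn^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:prior}
Let $\Delta=\tilde C_\lambda-C_0$ with $n^{-1}\le\lambda\le n^{-3/4}$, or $\Delta=\hat C_{p,\lambda}-C_0$ with $1\le p\le2$ and $n^{-4r/(4r+1)}\le\lambda\le n^{-3/4}$. Then $[\Delta]\le n^{-1/25}$ and $\norm\Delta_\HH\le n^{1/4}$. If $\lambda=(\log n)^cn^{-2r/(2r+1)}$ with $c\ge0$, then also $\norm\Delta_2\le Ln^{-r/(2r+1)}$.
\end{lemma}

\begin{proof}
We use a standard rescaling from convex M-estimation (see van de Geer, 2002). Let $\Delta'=\Delta/\max(1,[\Delta])$, $x=\norm{\Delta'}_2$ and $y=\norm{\Delta'}_\HH$. By convexity, the criterion at $C_0+\Delta'$ is at most its value at $C_0$. Hence, by Lemma~\ref{lem:noise}(d),
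\[
x^2+\lambda\Psi_p(C_0+\Delta')\le\lambda+2N(\Delta')-R_{\Delta'}(\Delta')\le\lambda+L(M/n)^{1/2}(x+M^{-r}y).
\]
Also $y\le\Psi_p(C_0+\Delta')^{1/p}+1$.

For $\tilde C_\lambda$, take $M=\lambda^{-1/(2r)}$. Then $x^2+\lambda y^2\le L(\lambda+M/n)$, so $x\le Ln^{-3/8}$ and $y\le Ln^{1/8}$.

For $\hat C_{p,\lambda}$, use $y\le\Psi_p+2$ and take $M=L'(n\lambda^2)^{-1/(2r-1)}$, so that the coefficient of $y$ on the right is at most $\lambda/2$. Then $x^2+\lambda y\le L(\lambda+M/n)$. The resulting exponents are worst for $r=2$, where $x\le Ln^{-10/27}$ and $y\le Ln^{4/27}$.

In both cases (\ref{eq:interp}) gives $[\Delta']\le Ln^{-5/108}\le n^{-1/25}$, so $\Delta'=\Delta$. For the last choice of $\lambda$ we have $M/n\le Ln^{-2r/(2r+1)}$, which gives the final claim.
\end{proof}

\section{Proofs of Proposition~\ref{prop:kkt} and Theorem~\ref{thm:free}}

\begin{proof}[Proof of Proposition~\ref{prop:kkt}]
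The derivative of $\ell$ at $\hat C$ in the direction $F$ is $-2\tr(\mathcal D\mathcal C_F)$. Conjugating $\mathcal C_{\hat C}$ by $e^{tA}$, with $A$ skew-adjoint and of finite rank, leaves the penalty unchanged. Differentiating at $t=0$ shows that $\mathcal D$ and $\mathcal C_{\hat C}$ commute. Both are compact and self-adjoint, so they have a common eigenbasis.

Lowering a positive $\tau_l$ does not increase the penalty, which gives (i). By convexity, neither does moving a small amount from $\tau_l$ to a smaller $\tau_{l'}$, which gives (ii). Part (iii) is the first-order condition in $\tau_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $M=\lambda^{-1/(2r)}$ and $s_{ab}=\nu_a\nu_b/(\nu_a\nu_b+\lambda)\asymp\{1+(ab/M)^{2r}\}^{-1}$. By (\ref{eq:resid}), the normal equations read
\[
\Delta_{ab}=s_{ab}W_{ab}-(1-s_{ab})(C_0)_{ab}.
\]
Lemma~\ref{lem:prior} shows that Lemma~\ref{lem:noise} applies to $W$.

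At $(s,t)$, the first term equals $W(F_{st})$, where $F_{st}=\sum s_{ab}\phi_a(s)\phi_b(t)\,\phi_a\otimes\phi_b$. By (\ref{eq:basis}), $\norm{F_{st}}_2^2$ and $\norm{F_{st}}_\infty$ are at most $LM$. Lemma~\ref{lem:noise}(b) bounds this term by $L(M/n)^{1/2}$ on a grid of mesh $1/n$. Its $\HH$-norm is at most $n^{1/4}+1$, so the bound extends to the whole square.

Since $(1-s_{ab})^2\nu_a\nu_b\le\lambda s_{ab}$ and $\norm{C_0}_\HH\le1$, the second term is at most $L(\lambda M)^{1/2}$ in supremum norm. This proves (i).

For (ii), let $A_0=K^{-1/2}C_0K^{-1/2}$. The second term has entries
\[
\tfrac12\lambda^{1/2}\,\mathrm{sech}\{\tfrac12\log(\nu_a\nu_b/\lambda)\}\,(A_0)_{ab}.
\]
The function $\mathrm{sech}(x/2)$ is the characteristic function of a random variable $\omega$. The term therefore equals $\frac12\lambda^{1/2}\E_\omega(\lambda^{-i\omega}K^{i\omega}A_0K^{i\omega})$, and its trace norm is at most $\lambda^{1/2}/2$. Thus $\norm{\tilde V-V_0}_1\le L(M/n)^{1/2}+\lambda^{1/2}$. The empirical bound follows from (\ref{eq:design}).
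\end{proof}

\section{Proofs of Proposition~\ref{prop:flat} and Theorem~\ref{thm:lower}}

Fix a smooth non-zero function with compact support in $(0,1)$ and integral zero. By \emph{$k$ bumps} on an interval we mean its $L^2$-normalized rescalings to $k$ equal subintervals. On an interval of length $1/2$, their span satisfies the conditions of Lemma~\ref{lem:pos}.

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $Y(F)=\ip{Z,F}_n=N(F)+R_{C_0}(F)+\ip{C_0,F}$. By (\ref{eq:interp}), $[C_0]\to0$. So $Y$ satisfies part (a) of Lemma~\ref{lem:noise}, and hence part (c).

Apply Lemma~\ref{lem:pos} to $k$ bumps on $[1/2,1]$, for every power of two $k\in[k_0,n^{2/5}]$, where $k_0$ is a power of two of order $L'$. With high probability we obtain projections $Q_k$ with
\begin{equation}\label{eq:Q}
Y(Q_k)=N(Q_k)\ge L_0^{-1}k^{3/2}n^{-1/2},\qquad \norm{Q_k}_n^2\lesssim k,
\end{equation}
where $L_0$ is a fixed power of $\log n$. The second bound holds because the products of two bumps are $\lesssim k$ and have disjoint supports, each containing $\lesssim n/k^2$ design pairs by Bernstein's inequality.

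The rest of the proof is deterministic. Fix $\hat C\ne0$ as in the statement. Write $t=\int_0^1\hat V$, $\epsilon=\int_{1/2}^1\hat V$ and $S_k=\sum_{l\le k}\tau_l(\hat C)$.

\emph{Step 1: $[\hat C]$ is small.} We have $\sum_{a\le J}\hat C_{aa}/\nu_a\le S_J\le JS_k/k$ for $J\ge k$. Since $2r>7/2$, dyadic summation gives
\begin{equation}\label{eq:DJ}
D_J:=\sum_a(1+a/J)^{5/2}\hat C_{aa}\lesssim t+J^{1-2r}S_k/k\qquad(J\ge k).
\end{equation}
Because $\hat C$ is a sum of terms $f\otimes f$, part (c) gives $Y(\hat C)\le L(J/n)^{1/2}D_J$ for $J\le n$.

Call a power of two $k\in[k_0,n^{2/5}]$ \emph{affordable} if $S_k\ge k^{2r+3/2}n^{-1/2}$. For such $k$, let $\theta$ be a small constant multiple of $L_0^{-1}(k/n)^{1/2}$. Then $\theta Q_k$ has rank at most $k$ and $\tau_1(\theta Q_k)\le S_k/k$. Jensen's inequality gives $\Psi(\theta Q_k)\le k\psi(S_k/k)\le\Psi(\hat C)$. Hence $\ell(\hat C)\le\ell(\theta Q_k)$, and by (\ref{eq:Q}),
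\begin{equation}\label{eq:gain}
2Y(\hat C)\ge\ell(0)-\ell(\hat C)\ge2\theta Y(Q_k)-\theta^2\norm{Q_k}_n^2\ge k^2/(Ln).
\end{equation}
On the other hand, $|\hat C(s,s')|\le\{\hat V(s)+\hat V(s')\}/2$ gives $Y(\hat C)\le L\norm{\hat V}_{n,1}\le Ln^{-1/3}$. Every affordable $k$ is therefore at most $Ln^{1/3}$.

Let $k$ now be the smallest power of two, not less than $k_0$, that is not affordable. Then $k\le Ln^{1/3}$, and (\ref{eq:DJ}) gives
\begin{equation}\label{eq:moment}
\sum_aa^{5/2}\hat C_{aa}\le k^{5/2}D_k\lesssim k^{5/2}(t+k^{3/2}n^{-1/2}).
\end{equation}
The right side is at most $Ln^{5/6}(t+1)$. Apply (\ref{eq:design}) and (\ref{eq:basis}) to each term $f\otimes f$ of $\hat C$ and sum. This gives $t\le L\norm{\hat V}_{n,1}+Ln^{-7/6}(t+1)$, and the same bound on $[1/2,1]$. Thus
\begin{equation}\label{eq:eps}
t\le Ln^{-1/3},\qquad \epsilon\le L\norm{\hat V1_{[1/2,1]}}_{n,1}+n^{-1}.
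\end{equation}
If $k>k_0$, then $k/2$ is affordable, and (\ref{eq:DJ}) and (\ref{eq:gain}) give
\[
k^2/(Ln)\le L(J/n)^{1/2}t+L(k/J)^{2r-3/2}k^2/n .
\]
Taking $J=L'k$ absorbs the last term and leaves $k^{3/2}n^{-1/2}\le Lt$. So $k\le Ln^{1/9}$, which is also true if $k=k_0$. Finally, by positivity and (\ref{eq:moment}),
\[
[\hat C]\le\Big(\sum_aa^{2/3}\hat C_{aa}^{1/2}\Big)^2\lesssim\sum_aa^{5/2}\hat C_{aa}\le Ln^{-1/18}.
\]

\emph{Step 2: the residual operator has a large eigenvalue.} Put $U=Y-R_{\hat C}$. By Step 1, $U$ satisfies part (c), and $\ip{Z-\hat C,F}_n=U(F)-\ip{\hat C,F}$. Redefine $k$ as the smallest power of two with $k\ge k_0$ and $L_0^{-1}k^{3/2}n^{-1/2}\ge2\epsilon$. By (\ref{eq:eps}), $k\le Ln^{1/9}$.

The range of $Q_k$ lies in $L^2[1/2,1]$, so $\ip{\hat C,Q_k}\le\epsilon$. Also $|R_{\hat C}(Q_k)|\le L[\hat C]k^{3/2}n^{-1/2}$. Hence $\ip{Z-\hat C,Q_k}_n\ge L^{-1}k^{3/2}n^{-1/2}$. Since $\Psi_1(Q_k)\lesssim k^{2r+1}$, the largest eigenvalue $d$ of $\mathcal D$ satisfies
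\[
d\ge L^{-1}k^{1/2-2r}n^{-1/2}.
\]

\emph{Step 3: both spectra of $\hat C$ are small.} Let $\tau=\tau_1(\hat C)$. By Proposition~\ref{prop:kkt}(ii), some $e$ with $\norm e_\HH=1$ is an eigenfunction for both $\tau$ and $d$. Since $\ip{\hat C,e\otimes e}\ge\tau\norm e_2^4$,
\[
d+\tau\norm e_2^4\le U(e\otimes e)\le L(J/n)^{1/2}(\norm e_2^2+J^{-2r}).
\]
With $J=L'k$, the contribution of $J^{-2r}$ is at most $d/2$. As $d/2+\tau\norm e_2^4\ge(2d\tau)^{1/2}\norm e_2^2$, we get $d\tau\le Lk/n$. Therefore $\tau\le Lk^{2r+1/2}n^{-1/2}$.

Next let $\zeta=\norm{\hat C}_\op$, with $L^2$-normalized eigenfunction $\varphi=\zeta^{-1}\sum_l\tau_l\ip{e_l,\varphi}e_l$. This expansion gives $\norm\varphi_\HH^2\le\tau/\zeta$. By Proposition~\ref{prop:kkt}(i), it also gives $\ip{\varphi,\mathcal D\varphi}_\HH\ge0$. Hence
\[
\zeta\le U(\varphi\otimes\varphi)\le L(k/n)^{1/2}(1+k^{-2r}\tau/\zeta),
\]
so $\zeta\le L(k/n)^{1/2}$. Splitting the basis at $k$, we conclude that
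\[
\hat V\le2\zeta\sum_{a\le k}\phi_a^2+2\tau\sum_{a>k}\nu_a\phi_a^2\le Lk^{3/2}n^{-1/2}\le L(\epsilon+n^{-1/2}).
\]
Together with (\ref{eq:eps}), this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u_1,\dots,u_k$ be $k$ bumps on $[0,1/2]$. For a small constant $c_0$, take
\begin{align*}
\text{(i)}\quad&C_0=c_0k^{-2r}u_1\otimes u_1,&&k=\lceil n^{1/(4r+1)}\rceil;\\
\text{(ii)}\quad&C_0=c_0k^{-2r-1}\sum_{l\le k}u_l\otimes u_l,&&k=\lceil n^{1/(4r+3)}\rceil .
\end{align*}
In both cases $C_0\in\mathcal P$, $\norm{C_0}_2\to0$ and $\norm{C_0}_\op\asymp(k/n)^{1/2}$. The bumps have mean zero, so Poincar\'e's inequality gives $\sum_l\ip{f,u_l}^2\lesssim k^{-2}\norm{f'}_2^2$. Hence
\[
\norm{P_JC_0P_J}_\op\lesssim(k/n)^{1/2}\min(1,J^2/k^2)\le(J/n)^{1/2},
\]
and Proposition~\ref{prop:flat} applies.

Let $\norm\cdot$ be $\norm\cdot_\infty$ in case (i) and $\norm\cdot_{n,1}$ in case (ii). Then $\norm{V_0}\asymp k^{1-2r}$ in case (i). In case (ii), $\norm{V_0}\asymp k^{-2r}$ with high probability, by Chebyshev's inequality. These are the claimed rates, and both are $\lesssim n^{-1/3}$.

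Put $\delta=\norm{\hat V-V_0}$. We may assume $\delta\le\norm{V_0}$, so that $\norm{\hat V}_{n,1}\lesssim n^{-1/3}$. Since $V_0$ vanishes on $[1/2,1]$, Proposition~\ref{prop:flat} gives
\[
\norm{V_0}\le\delta+\norm{\hat V}_\infty\le L(\delta+n^{-1/2}).
\]
As $\norm{V_0}$ exceeds $n^{-1/2}$ by a power of $n$, it follows that $\delta\ge\norm{V_0}/L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\subsection*{The estimator as a positive part}

Define $k$ by $\lambda=k^{-4r}$ in case (i) and by $\lambda=k^{-4r-1}$ in case (ii). Put $\alpha=\lambda k^{2r}$ and $\Gamma=\lambda K^{-1}/2$. For any given $L$, a large $c$ ensures $L(k/n)^{1/2}=o(\alpha)$. Let $W$ be as in (\ref{eq:resid}) with $\Delta=\hat C-C_0$. By Lemmas~\ref{lem:prior} and~\ref{lem:noise}(c),
\[
|W(f\otimes f)|\le o(1)\ip{f,(\Gamma+\alpha)f}.
\]
A symmetric form perturbation with relative bound below one defines a self-adjoint operator with the same form domain (Reed and Simon, 1975, Theorem X.17). So $B=C_0+W-\Gamma$ is self-adjoint on $L^2$ with form domain $\HH$ and compact resolvent. Since $0\preceq C_0\preceq K$, its spectrum lies below $\nu_1+1$.

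By (\ref{eq:resid}), the form of $\hat C-B$ is $\lambda\norm f_\HH^2/2-\ip{f,\mathcal Df}_\HH$. By Proposition~\ref{prop:kkt}(iii), it is non-negative and vanishes on the range of $\hat C$. Hence $\hat C=B_+$, the positive part of $B$.

Let $\gamma$ be the positively oriented boundary of $\{z:\mathrm{Re}\,z>0,\ |z|<4(\nu_1+1)\}$. For real $x\le\nu_1+1$ and $z\in\gamma$,
\begin{equation}\label{eq:contour}
|z-x|\gtrsim|z|+|x|,\qquad x_+=\frac1{2\pi i}\oint_\gamma\frac{z}{z-x}\,dz .
\end{equation}

We also need a bound for weak noise. Suppose that $W_2$ is symmetric with $\norm{K^{1/2}W_2K^{1/2}}_\op\le\lambda/4$. Let $B_2=C_0+W_2-\Gamma$ and $C_2=(B_2)_+$. The form $C_2-B_2$ is non-negative and vanishes on the range of $C_2$, so its pairing with $C_2-C_0$ is at most zero. That is,
\begin{equation}\label{eq:weak}
\norm{C_2-C_0}_2^2+\tfrac\lambda2\Psi_1(C_2)\le\tfrac\lambda2\Psi_1(C_0)+W_2(C_2-C_0).
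\end{equation}
It follows that $\norm{C_2-C_0}_2^2\le\lambda$ and $\Psi_1(C_2)\le3$. If $W_2=0$, then $\Psi_1(C_2)\le1$.

\subsection*{Proof of (ii)}

Let $W_1$ consist of the dyadic blocks of $W$ with $J_1\le J_2$ and $J_1^2J_2\le k^3$, together with their transposes, and let $W_2=W-W_1$. Each block of $W_1$ has trace norm at most $LJ_1(J_2/n)^{1/2}$. Hence $\norm{W_1}_*\le Lk^{3/2}n^{-1/2}$.

The other blocks have $J_2>k$ and $J_1>(k^3/J_2)^{1/2}$. Summing first over $J_1$ and then over dyadic $J_2$,
\[
\norm{K^{1/2}W_2K^{1/2}}_\op\le L\sum_{J_2>k}\min\{1,(J_2/k^3)^{r/2}\}J_2^{-r}w_{J_2}\le Lk^{1/2-2r}n^{-1/2}=o(\lambda).
\]
So (\ref{eq:weak}) applies. The operator $C_2-C_0$ differs from its compression to the range of $I-P_k$ by an operator of rank at most $2k$. Therefore
\[
\norm{C_2-C_0}_*\lesssim(k\lambda)^{1/2}+k^{-2r}\{\Psi_1(C_2)+\Psi_1(C_0)\}\lesssim k^{-2r}.
\]

We compare $\hat C$ with $C_2$ by a resolvent argument in the spirit of Kato (1973) and Davies (1988). By (\ref{eq:contour}),
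\[
\hat C-C_2=\frac1{2\pi i}\oint_\gamma z\{(z-B)^{-1}-(z-B_2)^{-1}\}\,dz .
\]
The integrand equals $z(z-B)^{-1}W_1(z-B_2)^{-1}$, so its trace norm is $\lesssim\norm{W_1}_*/|z|$. Its operator norm is $\lesssim1$. Using the first bound for $|z|\ge n^{-2}$ and the second otherwise gives
\[
\norm{P_n(\hat C-C_2)P_n}_*\lesssim\norm{W_1}_*\log n+n^{-1}.
\]
Also $\norm{\Delta-P_n\Delta P_n}_\infty\lesssim n^{1/2-r}\norm\Delta_\HH\le n^{-1}$. Altogether, $\norm{\hat V-V_0}_1\le L(k^{-2r}+k^{3/2}n^{-1/2})\le Ln^{-2r/(4r+3)}$. The empirical bound follows from (\ref{eq:design}). \qed

\subsection*{Proof of (i)}

Here $\alpha=\lambda^{1/2}=k^{-2r}$, and the goal is $\norm\Delta_\infty\le L\alpha k$. Let $B_0=C_0-\Gamma$ and $\bar C=(B_0)_+$. By (\ref{eq:weak}), $\bar C\preceq K$ and $\norm{\bar C-C_0}_2^2+\lambda\norm{\bar C-C_0}_\HH^2\lesssim\lambda$. The last bound in (\ref{eq:basis}), with $M=k^2$, then gives $\norm{\bar C-C_0}_\infty\le L\alpha k$. It remains to bound $B_+-(B_0)_+$. Since $\norm\Delta_\HH\le n^{1/4}$, it suffices to do so on a grid of mesh $1/n$.

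\emph{Step 1: resolvent bounds.} Let $\gamma'=\{z\in\gamma:|z|\ge\alpha\}$. For $z\in\gamma'$ put
\[
G_0=(z-B_0)^{-1},\quad G=(z-B)^{-1},\quad S=(\Gamma+|z|)^{1/2},\quad J_z=k(|z|/\alpha)^{1/(2r)}\lesssim k^2 .
\]
We claim that $\norm{SG_0S}_\op\lesssim1$. On the arc this follows from a Neumann series, because $\norm{S^{-1}C_0S^{-1}}_\op\le1/4$ and $\norm{S(z+\Gamma)^{-1}S}_\op\le\sqrt2$.

For imaginary $z$, let $v=(z+\Gamma-C_0)u$ and $h=\norm{Su}_2\norm{S^{-1}v}_2$. The imaginary part of $\ip{u,v}$ gives $|z|\norm u_2^2\le h$. Write $u=u_1+u_2$, where $u_1$ contains the coordinates with $\nu_a>\alpha/2$. On those coordinates $\Gamma\preceq\alpha$, and on the others $C_0\preceq K\preceq\Gamma/2$. The cross terms cancel in the following real part, so
\[
h\ge\mathrm{Re}\ip{u_2-u_1,v}=\ip{u_2,(\Gamma-C_0)u_2}-\ip{u_1,(\Gamma-C_0)u_1}\ge\tfrac12\ip{u_2,\Gamma u_2}-\alpha\norm{u_1}_2^2 .
\]
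Thus $\norm{Su}_2^2\le6h$, which proves the claim.

Lemma~\ref{lem:noise}(c), applied at scale $J_z$, gives
\[
\norm{S^{-1}WS^{-1}}_\op\le L(J_z/n)^{1/2}/|z|=o(1).
\]
Hence $\norm{SGS}_\op\lesssim1$ as well. The evaluation functional $\delta_s=\{\phi_a(s)\}_a$ satisfies $\norm{S^{-1}\delta_s}_2^2\lesssim J_z/|z|$ by (\ref{eq:basis}). The kernels of $G$ and $G_0$ are therefore $\lesssim J_z/|z|$. Taking imaginary parts at $z=i\eta$, the eigenpairs $(x_l,\chi_l)$ of either $B$ or $B_0$ satisfy
\begin{equation}\label{eq:local}
\sum_l\frac{\eta^2}{\eta^2+x_l^2}\chi_l(s)^2\lesssim k(\eta/\alpha)^{1/(2r)},\qquad\alpha\le\eta\le1 .
\end{equation}

\emph{Step 2: the small segment and the quadratic term.} The part $|z|<\alpha$ of the integral (\ref{eq:contour}) equals $-\pi^{-1}\int_0^\alpha\eta^2(\eta^2+x^2)^{-1}d\eta$. Its modulus is at most $\alpha^3/(\alpha^2+x^2)$. By (\ref{eq:local}), it contributes $\lesssim\alpha k$ to the kernel of each of $B_+$ and $(B_0)_+$.

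On $\gamma'$ we use $G-G_0=G_0WG_0+G_0WGWG_0$. By Step 1, the kernel of the last term is at most $LJ_z^2/(n|z|^3)$. Its contribution is at most
\[
L\int_{\gamma'}\frac{J_z^2}{n|z|^2}\,|dz|\le\frac{Lk^2}{n\alpha}\le L\alpha k .
\]

\emph{Step 3: the linear term.} Now let $(x_l,\chi_l)$ be the eigenpairs of $B_0$. At $(s,t)$, the remaining contribution is $W(F_{st})$, where $F_{st}$ is the real, non-random function
\[
F_{st}=\frac1{2\pi i}\int_{\gamma'}z\,G_0\delta_s\otimes G_0\delta_t\,dz=\sum_{l,l'}q(x_l,x_{l'})\chi_l(s)\chi_{l'}(t)\,\chi_l\otimes\chi_{l'},
\]
and $q(x,y)=(2\pi i)^{-1}\int_{\gamma'}z\{(z-x)(z-y)\}^{-1}dz$. The integral form gives $\norm{F_{st}}_\infty\lesssim\int_{\gamma'}J_z^2|z|^{-1}|dz|\lesssim k^4$.

By (\ref{eq:contour}), $|q(x,y)|\le L/\{(1+|x|)(1+|y|)\}$. If $x,y<-\alpha$, the integral over all of $\gamma$ vanishes, so $|q(x,y)|\lesssim\alpha^2/|xy|$.

We also have $\sum_{x_l\ge-\alpha}\chi_l(s)^2\lesssim k$. For $|x_l|\le\alpha$ this is (\ref{eq:local}). For $x_l>\alpha$, operator monotonicity of $x/(x+\alpha)$ gives
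\[
\sum_{x_l>\alpha}\chi_l\otimes\chi_l\preceq2\bar C(\bar C+\alpha)^{-1}\preceq2K(K+\alpha)^{-1},
\]
and the last kernel has diagonal $\lesssim k$ by (\ref{eq:basis}).

Using (\ref{eq:local}) at $\eta=\alpha$ and $\eta=1$, we conclude that $\norm{F_{st}}_2^2\lesssim k^2+Lk\cdot k^2\le Lk^3$. Lemma~\ref{lem:noise}(b) now gives $|W(F_{st})|\le L(k^{3/2}n^{-1/2}+k^4/n)\le L\alpha k$ on the grid, since $k^5\le n$. Finally, $\alpha k=k^{1-2r}\le Ln^{-(2r-1)/(4r+1)}$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}

The inequality $\beta<r/(2r+1)$ is equivalent to $(r+1)p>2$, which holds. The $L^2$ bound is in Lemma~\ref{lem:prior}.

Let $\Pi$ be the $L^2$-projection onto the null space of $C_0$, and put $t=\tr(\Pi\hat C)$. Take $k=\lfloor n^\kappa/L'\rfloor$. Let $E$ consist of those $f$ in the range of $P_k$ for which both $f$ and $K^{-1}f$ lie in the range of $\Pi$. Its dimension is at least $k-2\,\mathrm{rank}(C_0)$, so Lemma~\ref{lem:pos} provides a projection $Q$ with range in $E$. We have $\ip{C_0,Q}=0$, $\ip{\hat C,Q}\le t$ and $|R_\Delta(Q)|\le Ln^{-1/25}k^{3/2}n^{-1/2}$. By (\ref{eq:resid}),
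\begin{equation}\label{eq:low}
\ip{Z-\hat C,Q}_n\ge L^{-1}k^{3/2}n^{-1/2}-t,
\end{equation}
where $L$ does not depend on $L'$.

On the other hand, $\tr\mathcal C_Q\lesssim k^{2r+1}$. Moreover $K^{-1}QK^{-1}\preceq\nu_k^{-2}\Pi$, so
\[
\tr(\mathcal C_{\hat C}\mathcal C_Q)=\tr(\hat CK^{-1}QK^{-1})\lesssim k^{4r}t .
\]
Proposition~\ref{prop:kkt}(iii) and H\"older's inequality give
\[
\ip{Z-\hat C,Q}_n\le\lambda\sum_l\tau_l^{p-1}\ip{e_l,\mathcal C_Qe_l}_\HH\lesssim\lambda k^{(2r+1)(2-p)}(k^{4r}t)^{p-1}.
\]
If $t\le k^{3/2}n^{-1/2}$, the last expression is at most
\[
(\log n)^c(k/n^\kappa)^{2rp+p/2-1}\,k^{3/2}n^{-1/2}.
\]
For large $L'$, this is negligible against the first term on the right of (\ref{eq:low}). In either case, therefore, $t\ge L^{-1}k^{3/2}n^{-1/2}\ge L^{-1}n^{-\beta}$. Consequently
\[
\int(\hat V-V_0)=t+\tr\{(I-\Pi)\Delta\}\ge t-\mathrm{rank}(C_0)^{1/2}\norm\Delta_2\ge L^{-1}n^{-\beta}.
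\]

Now suppose that $V_0>0$. By Lemma~\ref{lem:prior} and (\ref{eq:interp}), both estimators are uniformly consistent. Hence $\norm{\varrho_{\tilde C}-\varrho_{C_0}}_1\lesssim\norm{\tilde C-C_0}_2+\norm{\tilde V-V_0}_1$, which gives the claim for $\tilde C$.

For $\hat C$, divide $[0,1]$ into finitely many fixed intervals on whose squares $C_0$ is bounded away from zero. Put $u=\log(\hat V/V_0)$. On each of these squares,
\[
|u(s)+u(s')|=2\big|\log(\hat C/C_0)-\log(\varrho_{\hat C}/\varrho_{C_0})\big|(s,s')\lesssim\big(|\Delta|+|\varrho_{\hat C}-\varrho_{C_0}|\big)(s,s').
\]
Now use $2u(s)=\{u(s)+u(s')\}+\{u(s)+u(s'')\}-\{u(s')+u(s'')\}$, and integrate over $s,s',s''$ in the same interval. This yields
\[
\norm{\hat V-V_0}_1\lesssim\norm u_1\lesssim\norm\Delta_2+\norm{\varrho_{\hat C}-\varrho_{C_0}}_1 .
\]
The left side is at least $L^{-1}n^{-\beta}$, and $\norm\Delta_2$ is smaller by a power of $n$. This completes the proof. \qed

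\section*{References}
\begingroup
\small\parindent=0pt\parskip=3pt

Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Davies, E. B. (1988). Lipschitz continuity of functions of operators in the Schatten classes. \emph{J. London Math. Soc.} 37, 148--157.

Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Kato, T. (1973). Continuity of the map $S\to|S|$ for linear operators. \emph{Proc. Japan Acad.} 49, 157--160.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2015). Estimation of low-rank covariance function. arXiv:1504.03009.

Lewis, A. S. (1996). Convex analysis on the Hermitian matrices. \emph{SIAM J. Optim.} 6, 164--177.

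Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. \emph{Ann. Statist.} 38, 3321--3351.

Reed, M. and Simon, B. (1975). \emph{Methods of Modern Mathematical Physics II}. Academic Press.

Rice, J. A. and Silverman, B. W. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. \emph{J. Roy. Statist. Soc. B} 53, 233--243.

Schwemmer, C. et al. (2015). Systematic errors in current quantum state tomography tools. \emph{Phys. Rev. Lett.} 114, 080403.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

van de Geer, S. (2002). M-estimation using penalties or sieves. \emph{J. Statist. Plann. Inference} 108, 55--69.

Wang, J., Wong, R. K. W. and Zhang, X. (2022). Low-rank covariance function estimation for multidimensional functional data. \emph{J. Amer. Statist. Assoc.} 117, 809--822.

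Wong, R. K. W. and Zhang, X. (2017). Nonparametric operator-regularized covariance function estimation for functional data. arXiv:1701.06263.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} 44, 2281--2321.

\endgroup
\end{document}
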